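\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\dual}{{\sim}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\HCr}{\mathrm{HCr}}
\newcommand{\Nx}{\mathrm{Nx}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\uev}{\mathrm{uev}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}

\title{A Short Correctness Proof for the One-pass Tableau Procedure
  for PDL-Satisfiability}
\author{Claude}
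\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof that the one-pass tableau procedure
  of Abate, Gor\'e and Widmann decides satisfiability for propositional
  dynamic logic (PDL). As in the original theorem, the input is any formula
  in negation normal form, with tests and nested stars allowed, and the
  rules may be applied in any order that their side-conditions permit.
  We rank the possible targets of loops by a distance in a model, and bound
  the values returned during backtracking in terms of these ranks.
  Completeness then takes a single induction on the tree, which never
  follows a loop. We also prove the time bound $O(2^{2^n})$ for inputs of
  size~$n$.
\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL) is the modal logic whose modalities are
regular programs with tests~\cite{FL}. Deciding its satisfiability problem
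is EXPTIME-complete~\cite{FL,Pratt}. A tableau method for PDL must cope with
two kinds of cycle. A loop through several worlds may postpone an
eventuality $\dia{\alpha^*}\varphi$ for ever, and a formula such as
$\dia{a^{**}}\varphi$ may reproduce itself without leaving a world. Most of
the work in a correctness proof goes into showing that these cycles are
classified properly.

Pratt's method~\cite{Pratt} builds a graph and prunes it afterwards. Abate,
Gor\'e and Widmann~\cite{AGW} build a tree instead, and classify its loops
while backtracking, with histories and variables in the style of
Schwendimann~\cite{Schw}. Their main theorem says that the tree is finite,
and that its root is open exactly when the input is satisfiable.

The only proof of this theorem known to us is in the appendix
of~\cite{AGW}. Its longest part is completeness. Two lemmas turn witness
chains in a model into paths in the tableau. A third proceeds by induction
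on the tree and separates three reasons for closing a state. The last reason
needs an inner induction, which walks around the loops and maintains
information about the nodes already visited. A barred root is then treated
separately. Termination and the running time are sketched, while the
existence of witness chains and the passage from Hintikka structures to
models are stated without proof.

Later proofs concern other procedures. Gor\'e and Widmann~\cite{GW} and
Nguyen and Sza{\l}as~\cite{NS} obtain optimal procedures using graphs.
Kaminski and Smolka give a modular account of incremental graph tableaux for
a fragment of PDL~\cite{KS1}, and a procedure for hybrid PDL with a
different decomposition of programs~\cite{KS2}. Docherty and Rowe~\cite{DR}
use cyclic proofs with a global trace condition, and Borzechowski et
al.~\cite{Bor} use cyclic tableaux with loaded formulae. None of these
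results describes the values computed by the rules of~\cite{AGW}.

We take from~\cite{AGW} the notion of a chain, the construction of a
structure from an open tableau (credited there to~\cite{BPM}), and the
observation that the value of an eventuality drops along a backward edge.
Measuring an eventuality by its distance to fulfilment is standard: see the
signatures of Streett and Emerson~\cite{SE}, or~\cite[Lemma~6.6]{KS1}.
Minimising this distance over the worlds that satisfy a given context is the
idea behind Kozen's strengthened fix-point rule~\cite{Kozen} and the
annotated sequents of Br\"unnler and Lange~\cite{BL}. Our contribution is an
invariant that ties these minima to the variables of the one-pass procedure.

Here, we prove the theorem of~\cite{AGW} for the unchanged calculus, as
follows:
\begin{description}
\item[\rm Completeness:] one induction on the tree
  (Lemma~\ref{lem:fit}) replaces the three lemmas above. It constructs no
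  path in the tableau, follows no loop, and does not distinguish closed
  from barred nodes.
\item[\rm Soundness:] reading ``undefined'' as~$0$ turns the original
  analysis of backward edges into one lexicographic induction
  (Lemma~\ref{lem:fulfil}).
\item[\rm Termination and complexity:] one weight function gives both
  finiteness and the time bound.
\item[\rm Prerequisites:] no result of~\cite{AGW}, or of the other papers
  cited, is assumed.
\end{description}

\section{Syntax, Semantics and Hintikka Structures}

\begin{definition}
  Let $p$ range over atoms and $a$ over atomic programs. All our formulae
  are in negation normal form:
  \[
    \varphi ::= p \mid \lnot p \mid \varphi\land\varphi \mid
    \varphi\lor\varphi \mid \dia{\alpha}\varphi \mid [\alpha]\varphi,
    \qquad
    \alpha ::= a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid
    \alpha^* \mid \varphi?.
  \]
  The negation $\dual\varphi$ arises from $\varphi$ by exchanging $p$ with
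  $\lnot p$, $\land$ with $\lor$, and $\dia{\alpha}$ with $[\alpha]$,
  leaving programs untouched. A formula $\dia{\alpha}\varphi$ is a
  \emph{diamond}, and is \emph{compound} if $\alpha$ is not atomic. A
  formula $\dia{\alpha^*}\varphi$ is an \emph{eventuality}; the letter $e$
  always denotes one. Literals and formulae $\dia{a}\varphi$ and
  $[a]\varphi$ are \emph{elementary}.
\end{definition}

\begin{definition}
  A \emph{model} $M=(W,R,V)$ has a non-empty set $W$ of worlds, relations
  $R_a\subseteq W\times W$ and sets $V(p)\subseteq W$. The relations
  $R_\alpha$ interpret $;$, $\cup$ and $^*$ as composition, union and
  reflexive transitive closure, and
  $R_{\theta?}=\{(w,w)\mid w\Vdash\theta\}$. We have $w\Vdash p$ iff
  $w\in V(p)$, the connectives are classical, and
  $w\Vdash\dia{\alpha}\varphi$ (respectively $w\Vdash[\alpha]\varphi$) iff
  some (every) $R_\alpha$-successor of $w$ satisfies $\varphi$. A formula is
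  \emph{satisfiable} if it is true at some world of some model. Sets of
  formulae are read conjunctively.
\end{definition}

\begin{table}[t]
  \caption{The $\ba$- and $\bb$-formulae and their components}
  \label{tab:ab}
  \[
  \begin{array}{|c|c|c|c|c|c|c|}
    \hline
    \ba & \varphi\land\psi & [\alpha\cup\beta]\varphi & [\alpha^*]\varphi
      & \dia{\theta?}\varphi & \dia{\alpha;\beta}\varphi
      & [\alpha;\beta]\varphi\\ \hline
    \ba_1 & \varphi & [\alpha]\varphi & \varphi & \varphi
      & \dia{\alpha}\dia{\beta}\varphi & [\alpha][\beta]\varphi\\
    \ba_2 & \psi & [\beta]\varphi & [\alpha][\alpha^*]\varphi & \theta & &\\
    \hline
  \end{array}
  \]
  \[
  \begin{array}{|c|c|c|c|c|}
    \hline
    \bb & \varphi\lor\psi & \dia{\alpha\cup\beta}\varphi
      & \dia{\alpha^*}\varphi & [\theta?]\varphi\\ \hline
    \bb_1 & \varphi & \dia{\alpha}\varphi & \varphi & \dual\theta\\
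    \bb_2 & \psi & \dia{\beta}\varphi & \dia{\alpha}\dia{\alpha^*}\varphi
      & \varphi\\ \hline
  \end{array}
  \]
\end{table}

Table~\ref{tab:ab} lists the non-elementary formulae. By the semantics, an
$\ba$-formula is equivalent to the conjunction of its components, and a
$\bb$-formula to their disjunction.

\begin{definition}
  The \emph{size} $\size{\varphi}$ counts the occurrences in $\varphi$ of
  atoms, atomic programs and the symbols $\land$, $\lor$, $;$, $\cup$, $^*$
  and $?$. The only \emph{reduct} of $\dia{a}\varphi$ or
  $\dia{\theta?}\varphi$ is $\varphi$; the reducts of any other diamond are
  its components. The set $\pre(\varphi)$ consists of all formulae
  $\dia{\alpha_1}\dotsm\dia{\alpha_k}\varphi$ with $k\ge0$. Write a diamond
  as $\dia{\alpha_1}\dotsm\dia{\alpha_k}\psi$ where $\psi$ is not a diamond.
  Its \emph{parts} are $\psi$ and every $\theta$ such that $\theta?$ occurs
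  in some $\alpha_i$ outside all other tests.
\end{definition}

We have $\size{\dual\varphi}=\size{\varphi}$, and a component is smaller
than its formula unless it is the second component of
$\dia{\alpha^*}\varphi$ or $[\alpha^*]\varphi$. Taking a reduct affects only
the leading modality and creates no new test. Hence:
\begin{itemize}
\item[(F1)] Every reduct of a formula in $\pre(\varphi)\setminus\{\varphi\}$
  lies in $\pre(\varphi)$.
\item[(F2)] If zero or more successive reducts lead from a diamond $\chi$ to
  $\dia{\theta?}\xi$, or to a non-diamond $\theta$, then $\theta$ is a part
  of $\chi$. The parts occur disjointly in $\chi$, and their sizes sum to
  less than $\size{\chi}$.
\end{itemize}

\begin{definition}
  A \emph{structure} $(W,R,L)$ has worlds and relations $R_a$ as a model
  does, and a set $L(w)$ of formulae for each world $w$. A \emph{chain} of
  length $k\ge0$ in it is a sequence $(w_0,\chi_0),\dotsc,(w_k,\chi_k)$ with
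  $\chi_i\in L(w_i)$, in which each $\chi_{i+1}$ is a reduct of $\chi_i$,
  with $w_i\,R_a\,w_{i+1}$ if $\chi_i=\dia{a}\chi_{i+1}$ and $w_i=w_{i+1}$
  if $\chi_i$ is compound. We regard a model as a structure by labelling
  each world with the formulae true there.
\end{definition}

\begin{proposition}\label{prop:chain}
  If $w\,R_\alpha\,v$ and $v\Vdash\varphi$ in a model $M$, then some chain
  in $M$ leads from $(w,\dia{\alpha}\varphi)$ to $(v,\varphi)$.
\end{proposition}
\begin{proof}
  We use induction on $\alpha$, for all $\varphi$. For $a$ and $\theta?$ one
  step suffices. For $\beta\cup\gamma$, step to the appropriate reduct and
  use the hypothesis. For $\beta;\gamma$, step to
  $\dia{\beta}\dia{\gamma}\varphi$ and use it twice. For $\beta^*$, put
  $e=\dia{\beta^*}\varphi$ and take an $R_\beta$-path from $w$ to $v$. For
  each of its edges $(u,u')$, step from $(u,e)$ to $(u,\dia{\beta}e)$ and
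  continue to $(u',e)$ by the hypothesis. Finally step from $(v,e)$ to
  $(v,\varphi)$.
\end{proof}

\begin{definition}
  A \emph{Hintikka structure for} $\phi$ is a structure in which some label
  contains $\phi$ and every world $w$ satisfies:
  \begin{itemize}
  \item[H1:] $L(w)$ contains no pair $p,\lnot p$.
  \item[H2:] $L(w)$ contains all components of each of its $\ba$-formulae.
  \item[H3:] $L(w)$ contains some component of each of its $\bb$-formulae.
  \item[H4:] If $\dia{a}\varphi\in L(w)$ then $\varphi\in L(v)$ for some $v$
    with $w\,R_a\,v$.
  \item[H5:] If $[a]\varphi\in L(w)$ then $\varphi\in L(v)$ for all $v$ with
    $w\,R_a\,v$.
  \item[H6:] If $\dia{\alpha^*}\varphi\in L(w)$ then a chain leads from
    $(w,\dia{\alpha^*}\varphi)$ to some $(v,\varphi)$.
  \end{itemize}
\end{definition}
By (F1), cutting the chain in H6 at the first occurrence of $\varphi$ gives
a ``fulfilling chain'' in the sense of~\cite{AGW}, so the two definitions of
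Hintikka structure agree.

\begin{theorem}\label{thm:hintikka}
  If there is a Hintikka structure for $\phi$ then $\phi$ is satisfiable.
\end{theorem}
\begin{proof}
  Put $V(p)=\{w\mid p\in L(w)\}$. We show by induction on $\size{\chi}$ that
  $\chi\in L(w)$ implies $w\Vdash\chi$. This follows at once from H1--H5
  unless $\chi$ begins with a starred modality.

  Let $\chi=\dia{\alpha^*}\psi$ and take the chain given by H6. Its last
  formula $\psi$ is true at its world by the hypothesis. At a pair
  $(u,\dia{\theta?}\xi)$ of the chain we have $\theta\in L(u)$ by H2, so
  $u\Vdash\theta$ by (F2) and the hypothesis. Truth therefore passes
  backwards over every step, and $w\Vdash\chi$.

  Let $\chi=[\alpha^*]\psi$ and suppose that $w\Vdash\dual\chi$.
  Proposition~\ref{prop:chain} gives a chain of pairs $(w_i,\chi_i)$ in the
  \emph{model}, from $(w,\dual\chi)$ to some $(v,\dual\psi)$. The property
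  $\dual\chi_i\in L(w_i)$ holds initially, and H2 and H5 carry it over every
  step other than a test. If $\chi_i=\dia{\theta?}\chi_{i+1}$ then
  $w_i\Vdash\theta$, so $\dual\theta\notin L(w_i)$ by (F2) and the
  hypothesis, and H3 carries it over this step too. Thus $\psi\in L(v)$
  although $v\Vdash\dual\psi$, contrary to the hypothesis.
\end{proof}

\section{An Overview of the Proof}

The procedure decomposes formulae until only elementary ones remain, and
then creates a successor for each diamond. The successors on a branch are
numbered $1,2,\dotsc$ from the root; we call these numbers \emph{levels}. A
diamond whose successor is already on the branch loops back to it.
Informally, the number $\uev_x(\chi,e)$ is $0$ if the diamond $\chi$ at node
$x$ can be followed down the tree until $e$ is fulfilled, and otherwise is
the least level to which it can loop. A successor at level $j$ is accepted
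only if it is open and the values of the formula for which it was created
are below $j$.

For soundness we follow the minimum. The value stays constant as we go down
the tree, and the acceptance test makes it drop whenever we loop back. So
the eventuality is fulfilled in the end.

For completeness we fix a model. We rank a successor by how quickly its
formula can be fulfilled, starting from the best world that satisfies the
whole successor. From that world, a shortest chain meets only successors of
smaller rank. So each of its values is $0$ or is at most the level of a
successor on its branch that has smaller rank. No successor has smaller rank
than itself, and hence the acceptance test succeeds. Shortest chains also
avoid the cycles within a world, so one induction handles both kinds of
cycle.

\section{The One-pass Tableau Algorithm for PDL}

We restate the calculus of~\cite{AGW} with two changes of notation. Its ten
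decomposition rules are given as one scheme, and we write $0$ for an
undefined value of $\uev$. Defined values are positive, so the operation
$\min_\bot$ of~\cite{AGW} becomes the ordinary minimum.

\begin{definition}
  A \emph{node} $x$ carries a set $\Gamma_x$ of formulae, four
  \emph{histories} and two \emph{variables}. The histories are computed
  downwards: $\HCr_x$ is a list of pairs $(\varphi,\Delta)$ with
  $\varphi\in\Delta$, indexed from $1$; $\Nx_x$ is a formula or $\bot$; and
  $\BD_x$ and $\BB_x$ are sets of formulae. The variables are computed
  upwards: $\stat_x$ is \textbf{open}, \textbf{unsat} (``closed'') or
  \textbf{barred}, and $\uev_x(\chi,e)$ is a natural number for each formula
  $\chi$ and eventuality $e$. This number is $0$ unless a rule below sets
  it, which happens only when $x$ is open and $\chi$ is a diamond in
  $\Gamma_x$.
\end{definition}

\begin{definition}
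  An \emph{expanded tableau} for $\phi$ is a tree in which exactly one
  applicable rule is applied to each node, and determines its children. The
  root has $\Gamma=\{\phi\}$, $\HCr=[\,]$, $\Nx=\bot$ and
  $\BD=\BB=\emptyset$.
\end{definition}

\subsection{The Rules}

\paragraph{Terminal Rules.}
These create no children. Rule $(id)$ applies if $\Gamma_x$ contains a pair
$p,\lnot p$, and makes $x$ closed. Rule $(\dia{*}_2)$ applies if some
eventuality $e\in\Gamma_x\cap\BD_x$ has $\Nx_x\in\{\bot,e\}$, and makes $x$
barred.

\paragraph{Linear ($\ba$) and Universal Branching ($\bb$) Rules.}
Choose a non-elementary \emph{principal} formula
$\pi\in\Gamma_x\setminus\BD_x$ with $\Nx_x\in\{\bot,\pi\}$. An $\ba$-formula
gives one child, in which $\pi$ is replaced by its components. A
$\bb$-formula gives two children, and is replaced by its $i$th component in
the $i$th. As an exception, a principal $[\alpha^*]\varphi$ that lies in
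$\BB_x$ is simply deleted.

Each diamond $\chi\in\Gamma_x$ has an \emph{heir} $\chi^y$ in each child
$y$. It is the reduct placed in $y$ if $\chi=\pi$, and is $\chi$ otherwise.
The child $y$ inherits the histories of $x$, with these changes:
\begin{itemize}
\item If $\pi=[\alpha^*]\varphi$, then $\pi$ is added to $\BB$.
\item If $\pi$ is a diamond and $\pi^y$ is a compound diamond, then
  $\Nx_y=\pi^y$; if moreover $\pi$ is an eventuality, it is added to $\BD$.
\item If $\pi$ is a diamond and $\pi^y$ is not a compound diamond, then
  $\Nx_y=\bot$ and $\BD_y=\emptyset$.
\end{itemize}
The node $x$ is open if some child is open, closed if all children are
closed, and barred otherwise. If $x$ is open then, for each diamond
$\chi\in\Gamma_x$,
\begin{equation}\label{eq:min}
  \uev_x(\chi,e)=\min_{y\text{ an open child}}
  \begin{cases}
    0 & \text{if $\chi=\pi=e$ and $y$ is the first child,}\\
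    \uev_y(\chi^y,e) & \text{otherwise.}
  \end{cases}
\end{equation}

\paragraph{Existential Branching Rule.}
This rule applies if all formulae of $\Gamma_x$ are elementary and no pair
$p,\lnot p$ is among them. Then $x$ is called a \emph{state}. The
\emph{core pair} of $\dia{a}\varphi\in\Gamma_x$ is
\[
  c=(\varphi,\Delta),\qquad\text{where }
  \Delta=\{\varphi\}\cup\{\psi\mid[a]\psi\in\Gamma_x\}.
\]
If $c=\HCr_x[j]$, the diamond is \emph{blocked at level} $j$. Otherwise it
gets a child $y$, called a \emph{core-node} with \emph{core-formula}
$\varphi$. This child has $\Gamma_y=\Delta$, the extended list
$\HCr_y=\HCr_x@[c]$, and $\BD_y=\BB_y=\emptyset$. It has $\Nx_y=\varphi$ if
$\varphi$ is a compound diamond, and $\Nx_y=\bot$ otherwise.

The state $x$ is open if every child $y$ is open and, with $\varphi$ the
core-formula of $y$,
\begin{equation}\label{eq:test}
  \uev_y(\varphi,e)\le\len(\HCr_x)\qquad
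  \text{for all $e$ with }\varphi\in\pre(e).
\end{equation}
Otherwise it is closed. If $x$ is open then, for
$\dia{a}\varphi\in\Gamma_x\cap\pre(e)$,
\begin{equation}\label{eq:state}
  \uev_x(\dia{a}\varphi,e)=
  \begin{cases}
    j & \text{if $\dia{a}\varphi$ is blocked at level $j$,}\\
    \uev_y(\varphi,e) & \text{if $\dia{a}\varphi$ has the child $y$.}
  \end{cases}
\end{equation}

The following hold at the root and are preserved by each rule:
\begin{itemize}
\item[(I1)] Either $\Nx_x=\bot$ and $\BD_x=\emptyset$, or $\Nx_x$ is a
  compound diamond in $\Gamma_x$. All members of $\BD_x$ are eventualities.
\item[(I2)] $\HCr_x$ lists, in order and without repetition, the core pairs
  of the core-nodes on the path from the root to $x$ inclusive.
\end{itemize}
By (I1), some rule applies to every node. Applicability does not depend on
the variables, so an expanded tableau always exists. Its variables are well
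defined once we know that it is finite.

\subsection{Termination, Soundness, and Completeness}

Let $\phi$ be in negation normal form and let $T$ be any expanded tableau
for $\phi$. Let $n$ be the number of vertices in the syntax tree of $\phi$,
where literals and atomic programs are leaves, and a modality has its program
and its formula as children. Thus $n$ is at most the written length of
$\phi$. The following theorems are proved in the Appendix.

\begin{theorem}\label{thm:term}
  The tableau $T$ is finite.
\end{theorem}
\begin{theorem}\label{thm:sound}
  If the root of $T$ is open, then $\phi$ has a Hintikka structure and is
  satisfiable.
\end{theorem}
\begin{theorem}\label{thm:complete}
  If $\phi$ is satisfiable, then the root of $T$ is open.
\end{theorem}
\begin{theorem}\label{thm:time}
  Every branch of $T$ has length at most $n^{O(1)}2^{5n/6}$, and the rule
  applications in $T$ take total time $O(2^{2^n})$.
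\end{theorem}

Counting core-nodes is not enough for the last theorem, since a formula can
be decomposed repeatedly between two states. For instance, $k$ nested boxes
$[p?\cup q?]$ can take more than $2^k$ steps without reaching a state if the
rules are applied in a bad order.

\subsection{A Fully Worked Example}

Let $e=\dia{(a;a)^*}p$ and $\phi=\dia{a}e$. The tableau has six nodes, each
containing a single formula $\chi$. Its core pairs are $c_1=(e,\{e\})$ and
$c_2=(\dia{a}e,\{\dia{a}e\})$. Take the model with one world $w$, where
$w\,R_a\,w$ and $p$ is true, and let $d$ be the length of a shortest chain
from $(w,\chi)$ to $(w,p)$.
\[
\begin{array}{|c|c|c|c|c|c|}
  \hline
  \text{node} & \text{parent} & \chi & \HCr & d & \uev(\chi,e)\\ \hline
  (1) & & \dia{a}e & [\,] & 2 & 0\\
  (2) & (1) & e & [c_1] & 1 & 0\\
  (3) & (2) & p & [c_1] & 0 & 0\\
  (4) & (2) & \dia{a;a}e & [c_1] & 4 & 1\\
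  (5) & (4) & \dia{a}\dia{a}e & [c_1] & 3 & 1\\
  (6) & (5) & \dia{a}e & [c_1,c_2] & 2 & 1\\ \hline
\end{array}
\]
The diamond at (6) is blocked at level $1$, and all nodes are open. The
pairs $c_1$ and $c_2$ have ranks $1$ and $2$, the values of $d$ at (2) and
(6). In every row, $\uev$ equals the last position in $\HCr$ whose pair has
rank below $d$, or $0$ if there is none. Lemma~\ref{lem:fit} shows that this
position is an upper bound in general. At (2) and (6) the node's own pair
does not qualify, which is why (1) and (5) pass the test~\eqref{eq:test}.

\section{Conclusion and Further Work}

The correctness of the one-pass procedure rests on two facts about $\uev$:
it drops along backward edges, and a model bounds it in terms of the ranks
of the history entries. Each is used in one induction. The procedure itself
is unchanged, and our bound on its running time is still doubly exponential.

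The completeness argument uses little about PDL beyond a distance that
decreases as an eventuality is unfolded. It may therefore apply to the
related one-pass calculi for temporal logics, but we have not checked this.

\appendix
\section*{Appendix: Termination, Soundness and Completeness}
\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{definition}
  Removing the edges from states to their children cuts $T$ into
  \emph{pieces}. The top of each piece is the root or a core-node. The
  \emph{segment} of a state $s$ is the path from the top of its piece to
  $s$, both ends included.
\end{definition}

\subsection*{Termination}

We first count the members of the Fischer--Ladner closure~\cite{FL}. A
\emph{fork} is a formula $[\alpha\cup\beta]\xi$ in which neither $\alpha$
nor $\beta$ is atomic. The two fractions in the next lemma matter only for
the exponent in Theorem~\ref{thm:time}.

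\begin{lemma}\label{lem:cl}
  All formulae of $T$ lie in a set $\cl$ of at most $n$ formulae, each of
  size at most $n^2$, which is closed under removing a leading modality. At
  most $n/2$ of them have the form $\dia{a}\xi$ or $[a]\xi$, and at most
  $n/3$ are forks.
\end{lemma}
\begin{proof}
  Label the syntax tree of $\phi$ from the top, starting with $\phi$. A
  conjunction or disjunction gives its components to its children. A
  modality vertex labelled $\dia{\alpha}\xi$ gives this same label to its
  program and $\xi$ to its formula. Program vertices label their children by
  \begin{align*}
    \dia{\alpha;\beta}\xi &\mapsto
      \dia{\alpha}\dia{\beta}\xi,\ \dia{\beta}\xi &
    \dia{\alpha^*}\xi &\mapsto \dia{\alpha}\dia{\alpha^*}\xi\\
    \dia{\alpha\cup\beta}\xi &\mapsto \dia{\alpha}\xi,\ \dia{\beta}\xi &
    \dia{\theta?}\xi &\mapsto \theta.
  \end{align*}
  Boxes are treated alike, except that $[\theta?]\xi\mapsto\dual\theta$. Let
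  $\cl$ be the set of labels. By induction from the top, if
  $\dia{\alpha}\xi$ or $[\alpha]\xi$ is a label then so is $\xi$. Hence
  $\cl$ is also closed under components, and contains all formulae of $T$.
  Sizes grow by at most $n$ along an edge, so they are at most $n^2$.

  Each $\dia{a}\xi$ or $[a]\xi$ in $\cl$ labels a leaf. There are at most
  $(n+1)/2$ leaves, and one of them is a literal. Each fork labels a vertex
  with two non-leaf children. If there are $k$ such vertices, deleting all
  leaves gives a tree with $k$ binary vertices and so with at least $k$
  leaves, each of which has lost a child. Thus $n\ge3k$.
\end{proof}

\noindent\textbf{Theorems~\ref{thm:term} and~\ref{thm:time}.}
\emph{The tableau $T$ is finite, its branches have length at most
$n^{O(1)}2^{5n/6}$, and its rule applications take total time
$O(2^{2^n})$.}
\begin{proof}
  Consider a downward path inside one piece, and call a node \emph{free} if
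  it has $\Nx=\bot$. A step between two non-free nodes either adds a new
  eventuality to $\BD$, or keeps $\BD$ and makes $\Nx$ smaller. So at most
  $n(n+1)$ consecutive nodes are non-free.

  To count the free nodes, give elementary formulae weight $0$. Give any
  other $\chi\in\cl$ weight $\size{\chi}\,2^{f(\chi)}$, where $f(\chi)$ is
  the number of forks in $\cl$ of size at most $\size{\chi}$. The weight of
  a node $x$ is the total weight of $\Gamma_x$, which is at most
  $n^32^{n/3}$. Passing from a free node to the next free node removes the
  principal formula $\pi$, and there are three cases.
  \begin{enumerate}
  \item $\pi=[\alpha^*]\xi$ is not yet in $\BB$. This happens at most $n$
    times, as $\BB$ only grows in a piece.
  \item $\pi$ is a fork. Each component is smaller and has a smaller $f$, so
    it has less than half the weight of $\pi$.
  \item Otherwise, the sizes of the new non-elementary formulae sum to less
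    than $\size{\pi}$, and so their weights sum to less than that of $\pi$.
    If $\pi$ is not a diamond, this is read off Table~\ref{tab:ab}, a
    starred box being deleted. If $\pi$ is a diamond, $\Nx$ forces each
    successive reduct that is a compound diamond to be removed in the very
    next step. By (F2), the new non-elementary formulae that remain are
    parts of $\pi$.
  \end{enumerate}
  So the weight falls from each free node to the next, with at most $n$
  exceptions. The path therefore has length at most $n^{O(1)}2^{n/3}$.

  A core pair is determined by one formula $\dia{a}\xi$ and a set of
  formulae $[a]\psi$ from $\cl$. By (I2), a branch thus meets at most
  $1+n2^{n/2}$ pieces, and has length at most $B=n^{O(1)}2^{5n/6}$. A node
  has at most $n$ children, so $T$ has at most $(n+1)^{B+1}$ nodes. Non-zero
  values of $\uev$ originate in~\eqref{eq:state}, and hence occur only on
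  $\cl\times\cl$. A rule application therefore takes time polynomial in $n$
  and $B$. The total is $2^{n^{O(1)}2^{5n/6}}$, which is $O(2^{2^n})$.
\end{proof}

\subsection*{Soundness}

\noindent\textbf{Theorem~\ref{thm:sound}.}
\emph{If the root of $T$ is open, then $\phi$ has a Hintikka structure and
is satisfiable.}
\begin{proof}
  Call a node \emph{live} if it and all its ancestors are open. A live node
  that is not a state has a live child, so every live node lies on the
  segment of a live state. The \emph{successor} of a diamond in a state $s$
  is its child or, if it is blocked at level $j$, the $j$th core-node on the
  path to $s$. By (I2), in both cases the core-formula and the formula set
  of the successor form the core pair of the diamond. If $s$ is live then so
  is the successor.

  Let the worlds be the live states. Let $L(s)$ be the union of the sets
  $\Gamma_x$ over the segment of $s$. Put $s\,R_a\,t$ iff the segment of $t$
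  starts at the successor of some $\dia{a}\varphi\in\Gamma_s$. The root is
  live, so some label contains $\phi$.

  Elementary formulae are never removed along a segment, so those of $L(s)$
  lie in $\Gamma_s$. This gives H1, and with the definition of core pairs it
  gives H4 and H5. Any other formula of $L(s)$ is absent from $\Gamma_s$, so
  it is principal somewhere on the segment. On the first such occasion it is
  not in $\BB$, which is empty at the top of the piece. The next node of the
  segment then contains the components required by H2 or H3.

  For H6, let $e=\dia{\alpha^*}\psi\in L(s)$ and follow the heirs of $e$
  down the segment of $s$. By (F1), this gives a chain from $(s,e)$ either
  to $(s,\psi)$, or to some $(s,\chi)$ with $\chi\in\Gamma_s\cap\pre(e)$. In
  the second case Lemma~\ref{lem:fulfil} with $x=s$ completes the chain,
  since $s$ lies on no segment but its own. Finally, $\phi$ is satisfiable
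  by Theorem~\ref{thm:hintikka}.
\end{proof}

\begin{lemma}\label{lem:fulfil}
  Let $e=\dia{\alpha^*}\psi$, let $x$ be live, and let
  $\chi\in\Gamma_x\cap\pre(e)$. In the structure just defined, $x$ lies on
  the segment of a world $s$ such that a chain leads from $(s,\chi)$ to some
  $(t,\psi)$.
\end{lemma}
\begin{proof}
  We use induction on $\uev_x(\chi,e)$ and, for equal values, on the height
  of the subtree at $x$.

  If $x$ is not a state, take an open child $y$ that attains the minimum
  in~\eqref{eq:min}. Every segment through $y$ passes through $x$. If
  $\chi=e$ is principal and $y$ is the first child, then $(s,e),(s,\psi)$ is
  a chain for any world $s$ with $y$ on its segment. Otherwise
  $\chi^y\in\pre(e)$ and $\uev_y(\chi^y,e)=\uev_x(\chi,e)$. The hypothesis
  for $y$ gives a world $s$ and a chain from $(s,\chi^y)$, and we prefix
  $(s,\chi)$ if $\chi$ is principal.

  If $x$ is a state, then $\chi=\dia{a}\varphi$ with $\varphi\in\pre(e)$.
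  Let $y$ be the successor of $\chi$. If $\chi$ is not blocked, then $y$ is
  a child and $\uev_y(\varphi,e)=\uev_x(\chi,e)$. If $\chi$ is blocked at
  level $j$, then the parent of $y$ is an open state whose list $\HCr$ has
  length $j-1$, so~\eqref{eq:test} and~\eqref{eq:state} give
  \[
    \uev_y(\varphi,e)\le j-1<\uev_x(\chi,e).
  \]
  In both cases the hypothesis for $y$ gives a chain from some
  $(s',\varphi)$, where the segment of $s'$ starts at $y$. Then
  $x\,R_a\,s'$, so we take $s=x$ and prefix $(x,\chi)$.
\end{proof}

\subsection*{Completeness}

Fix a model $M$.

\begin{definition}
  The \emph{distance} $d(w,\chi)$ is the least length of a chain in $M$ from
  $(w,\chi)$ to a pair whose formula is not a diamond. For a core pair
  $(\varphi,\Delta)$, a list $H$ of core pairs and a number $k$, put
  \[
    \rank(\varphi,\Delta)=\min\{d(v,\varphi)\mid v\Vdash\Delta\},
    \qquad
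    J(H,k)=\max\{j\mid\rank(H[j])<k\}.
  \]
  Throughout, $\min\emptyset=\infty$ and $\max\emptyset=0$. A world $w$
  \emph{fits} a node $x$ if $w\Vdash\Gamma_x$ and $d(w,\Nx_x)<d(w,\delta)$
  for all $\delta\in\BD_x$.
\end{definition}

The last condition is vacuous when $\BD_x=\emptyset$, and so by (I1) when
$\Nx_x=\bot$. The number $J(H,k)$ is non-decreasing in $k$ and is at most
$\len(H)$. If a diamond $\chi$ is true at $w$, then $d(w,\chi)$ is finite,
by Proposition~\ref{prop:chain} applied to each leading modality in turn.
The first step of a shortest chain then leads to a pair of smaller distance.

\begin{lemma}\label{lem:fit}
  If $w$ fits $x$, then $x$ is open and, for all $\chi\in\Gamma_x$ and all
  $e$,
  \begin{equation}\label{eq:inv}
    \uev_x(\chi,e)\le J\big(\HCr_x,\,d(w,\chi)\big).
  \end{equation}
\end{lemma}
\begin{proof}
  We use induction on the height of the subtree at $x$, for all $w$. Write
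  $H=\HCr_x$. Only diamonds $\chi$ need attention, as all other values are
  $0$. The rule at $x$ is not $(id)$, because $w\Vdash\Gamma_x$. Nor is it
  $(\dia{*}_2)$, for then (I1) would give $\Nx_x\in\BD_x$ and so
  $d(w,\Nx_x)<d(w,\Nx_x)$.

  \medskip\noindent\textbf{Case 1.}
  An $\ba$- or $\bb$-rule with principal formula $\pi$ is applied to $x$. We
  choose a child $y$ that $w$ fits. If $\pi$ is not a diamond, take any
  child with $w\Vdash\Gamma_y$. One exists by Table~\ref{tab:ab}, and
  $\BD_y=\BD_x=\emptyset$ by (I1). If $\pi$ is a diamond, take the child
  given by the first step of a shortest chain from $(w,\pi)$. Then
  $w\Vdash\Gamma_y$ and $d(w,\pi^y)<d(w,\pi)$. For any $\delta\in\BD_y$ we
  have $\Nx_y=\pi^y$, and either $\delta=\pi$, or $\delta\in\BD_x$ and
  $\Nx_x=\pi$. Thus $d(w,\Nx_y)<d(w,\pi)\le d(w,\delta)$, as required.

  By the hypothesis $y$ is open, and hence so is $x$. Every diamond
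  $\chi\in\Gamma_x$ has $d(w,\chi^y)\le d(w,\chi)$. So~\eqref{eq:min} and
  the hypothesis give
  \[
    \uev_x(\chi,e)\le\uev_y(\chi^y,e)\le J\big(H,d(w,\chi^y)\big)
    \le J\big(H,d(w,\chi)\big).
  \]

  \noindent\textbf{Case 2.}
  The node $x$ is a state. Let $\chi=\dia{a}\varphi\in\Gamma_x$ have core
  pair $c=(\varphi,\Delta)$. The first step of a shortest chain from
  $(w,\chi)$ goes to an $R_a$-successor of $w$ that satisfies $\varphi$, and
  hence $\Delta$. Therefore
  \begin{equation}\label{eq:rank}
    \rank(c)<d(w,\chi).
  \end{equation}
  If $\chi$ is blocked at level $j$, then $H[j]=c$, so
  $j\le J(H,d(w,\chi))$ by~\eqref{eq:rank}.

  If $\chi$ has a child $y$, choose $v\Vdash\Delta$ with
  $d(v,\varphi)=\rank(c)$; it need not be a successor of $w$. As
  $\BD_y=\emptyset$, the world $v$ fits $y$. By the hypothesis $y$ is open
  and, for all $e$,
  \[
    \uev_y(\varphi,e)\le J\big(H@[c],\rank(c)\big)
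    =J\big(H,\rank(c)\big)\le J\big(H,d(w,\chi)\big)\le\len(H).
  \]
  The equality holds because the rank of the new entry $c$ is not below
  $\rank(c)$. Thus every child is open and passes the test~\eqref{eq:test},
  so $x$ is open. By~\eqref{eq:state}, the bounds just found for blocked and
  unblocked diamonds give~\eqref{eq:inv}.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:complete}.}
\emph{If $\phi$ is satisfiable, then the root of $T$ is open.}
\begin{proof}
  Choose $M$ with a world $w\Vdash\phi$. The root has $\BD=\emptyset$, so
  $w$ fits it, and Lemma~\ref{lem:fit} applies.
\end{proof}

\end{document}
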